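# A logical analysis of success ratios: completeness and its limits for judgments of instrumental goodness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel, Lyon, and Pascucci introduced the Temporal Logic of Actions and Expectations ($\mathsf{TLAE}$) and gave a weak completeness theorem for it. That theorem does not cover their notions of good, poor, and better instruments, which are defined in the metalanguage through success ratios. We extend $\mathsf{TLAE}$ with terms that count past moments, a decidable set of arithmetical axioms, and three counting axioms. The resulting finitary calculus is weakly complete for *tame linear* formulae. In these, all constraints on counts are linear and, apart from congruences and bounds on non-negative sums, only one combination of counts is tested inside the operator $\mathsf H$ or a counting term. Validity of such formulae is PSPACE-complete. For the unrestricted language, we prove the finite model property, and strong completeness with one application of an infinitary rule. Neither restriction on the finitary result can be dropped. Validity is not recursively enumerable if one success ratio may be tested against two distinct thresholds throughout the past, or if success ratios may be compared with each other at the present moment.

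*Keywords*: Action logic · Completeness · Counting · Instrumentality · Temporal logic · Undecidability

## 1 Introduction

An agent who learns from experience keeps a record of what has worked and what has failed. She calls a means good when the record is favourable enough, and prefers one means to another when its record is better. She may also reason about these verdicts themselves. Consider the following piece of deliberation:

> Cycling has got me to work on time in at least three out of four attempts, and this has been so ever since it first succeeded. The bus currently succeeds at most half of the time. What else am I committed to?

Van Berkel, Lyon, and Pascucci [4], building on von Wright, analyse such judgments with the logic $\mathsf{TLAE}$. Their main technical result is its weak completeness. However, they define *good*, *poor*, and *better* instruments by counting moments in a model, and their calculus does not speak about these notions. This leaves two questions:

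- (q1) *Can the completeness theorem be extended to judgments based on success ratios?*
- (q2) *Which of these judgments admit a finitary calculus and a decision procedure?*

**Three Criteria.** First (I), an answer should retain the models and success ratios of [4], with no bound on the length of the past. Second (II), it should allow verdicts to be embedded under temporal operators, as in the example. Third (III), each restriction it imposes should be justified by an impossibility result.

**Contributions.** We add counting terms $\#\varphi$ to $\mathsf{TLAE}$ and define a finitary calculus $\mathsf{TLAE}^\#$ with a decidable set of axioms. We prove the following.

1. $\mathsf{TLAE}^\#$ is weakly complete for tame linear formulae (Definition 4, Theorem 3), and their validity problem is PSPACE-complete (Theorem 4). This class properly extends the language of $\mathsf{TLAE}$. It allows any number of judgments of goodness and poorness, with rational thresholds, under the Boolean and one-step operators. It also allows the judgments about one success ratio and one threshold to be embedded without restriction.
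2. Every satisfiable formula of the full counting language has a finite model (Theorem 4). For this language, $\mathsf{TLAE}^\#$ becomes strongly complete if one infinitary inference is allowed at the end of a derivation (Theorem 2).
3. Fix one atomic action, one agent, one atomic purpose, and rational thresholds $0<\rho\le\sigma<1$ for 'poor' and 'good'. The extension of $\mathsf{TLAE}$ by these two judgments has a recursively enumerable set of validities if and only if $\rho=\sigma$ (Theorem 5).
4. With judgments of betterness, validity is not recursively enumerable, even if they occur under no temporal operator (Theorem 6). For tame formulae the only obstacle is arithmetic: adding the true universal statements of arithmetic restores weak completeness (Theorem 3).

Our proofs do not rely on the completeness theorem of [4]. They yield it as a special case and repair a gap in its proof (Remark 1).

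**Outline.** Section 2 recalls $\mathsf{TLAE}$ and success ratios. Section 3 introduces $\mathsf{TLAE}^\#$ (criterion I). Section 4 proves the positive results (criterion II), and Section 5 the negative ones (criterion III). Section 6 concludes.

## 2 Instrumentality and Experience

All notions in this section are due to [4].

### 2.1 The Logic $\mathsf{TLAE}$

Fix finite non-empty sets of agents $\alpha$ and atomic action types $\delta_j$. The language $\mathcal L_{\mathsf{TLAE}}$ is given by
$$\varphi::=p\mid \mathfrak e^\alpha\mid \mathfrak d_j^\alpha\mid\neg\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid[\mathsf A]\varphi\mid\blacksquare\varphi\mid\mathsf H\varphi .$$
The duals of the modalities are $\Diamond,\langle\mathsf A\rangle,\blacklozenge,\mathsf P$. The constant $\mathfrak d_j^\alpha$ says that $\alpha$ has just performed $\delta_j$, and $\mathfrak e^\alpha$ says that her expectations are met. An action type $\Delta$ is a Boolean combination of atomic types, and $t(\Delta^\alpha)$ is the corresponding combination of the $\mathfrak d_j^\alpha$.

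The *action* of $\alpha$ at a moment is the set of her constants $\mathfrak d_j^\alpha$ true there. The *profile* of the moment is the tuple of all agents' actions.

**Definition 1 (Model).** A *model* is a forest of rooted trees of moments, each moment having finitely many ancestors. It comes with a valuation of the variables and constants, and each moment has at most one child designated as *actual*. For every moment $w$:

- (F1) the set of profiles of the children of $w$ is the Cartesian product of its projections to the agents;
- (F2) if $w$ has children, then for each $\alpha$ some child falsifies $\mathfrak e^\alpha$.

The operators $\Box$, $[\mathsf A]$, $\blacksquare$, and $\mathsf H$ quantify universally over children, actual children, parents, and proper ancestors, respectively. The *history* of $w$ is the path from its root to $w$, inclusive. Its *depth* is its number of proper ancestors.

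These are the $\mathsf{TLAE}$-models of [4]. The conditions p(A9;A14), p(A10;A11), p(A12), and p(A13) there describe the forest, and p(A3) and p(A4) describe actual children. Condition p(A5) is equivalent to (F1), since an action type can specify an agent's action completely. Condition p(A6) is equivalent to (F2).

We write $\Gamma\models\varphi$ if $\varphi$ holds at every moment of every model at which all of $\Gamma$ holds.

**Definition 2 (The calculus $\mathsf{TLAE}$).** The calculus has all tautologies, the distribution axiom K for each of the four boxes, modus ponens, necessitation for $\Box$ and $\mathsf H$, and the following axioms, numbered as in [4]:

- A3: $\langle\mathsf A\rangle\varphi\to[\mathsf A]\varphi$
- A4: $\Box\varphi\to[\mathsf A]\varphi$
- A5: $\bigwedge_{i=1}^k\Diamond t(\Delta_i^{\alpha_i})\to\Diamond\bigwedge_{i=1}^k t(\Delta_i^{\alpha_i})$, for $k\ge1$ distinct agents
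- A6: $\Diamond\mathfrak e^\alpha\to\Diamond\neg\mathfrak e^\alpha$
- A9: $\mathsf H\varphi\leftrightarrow(\blacksquare\varphi\wedge\blacksquare\mathsf H\varphi)$
- A10: $\varphi\to\Box\blacklozenge\varphi$
- A11: $\varphi\to\blacksquare\Diamond\varphi$
- A12: $\blacklozenge\varphi\to\blacksquare\varphi$
- A13: $\mathsf H\bot\vee\mathsf{PH}\bot$
- A14: $\mathsf H(\varphi\to\blacksquare\varphi)\to(\blacksquare\varphi\to\mathsf H\varphi)$

Necessitation for $[\mathsf A]$ and $\blacksquare$ follows by A4 and A9.

### 2.2 Success Ratios

For an action type $\Delta$, an agent $\alpha$, and a purpose $\varphi\in\mathcal L_{\mathsf{TLAE}}$, put
$$\mathit{ach}:=t(\Delta^\alpha)\wedge\blacklozenge\Box(t(\Delta^\alpha)\to\varphi),\tag{d1}$$
$$\mathit{fail}:=t(\Delta^\alpha)\wedge\neg\varphi\wedge\blacklozenge\Box((t(\Delta^\alpha)\wedge\mathfrak e^\alpha)\to\varphi),\tag{d2}$$
$$\mathit{instr}:=(\mathit{ach}\vee\mathsf P\,\mathit{ach})\wedge\Box((t(\Delta^\alpha)\wedge\mathfrak e^\alpha)\to\varphi).\tag{d3}$$
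We display the parameters only when needed. Since $\mathit{ach}$ implies $\varphi$, achievements and failures exclude each other.

Suppose that $\mathit{instr}$ holds at $w$, and that the history of $w$ contains $a$ achievements and $f$ failures. The *success ratio* at $w$ is then $a/(a+f)$. The instrument is *good* for a threshold $\sigma$ if this ratio is at least $\sigma$, and *poor* for a threshold $\rho$ if it is at most $\rho$. It is *weakly better* than another instrument for the same agent and purpose if its ratio is at least as large [4, Section 5.2].

## 3 A Temporal Logic of Actions, Expectations, and Counting: $\mathsf{TLAE}^\#$

### 3.1 The Formal Language of $\mathsf{TLAE}^\#$

An *arithmetical formula* $\theta(\vec x)$ is a Boolean combination of expressions $s(\vec x)\ge b$ and $s(\vec x)\equiv_k b$. Here $s$ is an integer polynomial without constant term, $b\in\mathbb Z$, and $\equiv_k$ is congruence modulo $k\ge1$. The formula is *linear* if all its polynomials are linear, and *valid* if it is true of all natural numbers. Equations, and expressions such as $\theta(\vec x+\vec o)$, are understood to be rearranged into this form.

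**Definition 3 (Counting language).** The language $\mathcal L^\#$ adds one clause to the grammar of $\mathcal L_{\mathsf{TLAE}}$. If $\psi_1,\dots,\psi_r$ are formulae, then so are the *constraints*
$$s(\#\psi_1,\dots,\#\psi_r)\ge b\qquad\text{and}\qquad s(\#\psi_1,\dots,\#\psi_r)\equiv_k b .$$
At a moment $w$, the term $\#\psi$ denotes the number of moments in the history of $w$ that satisfy $\psi$. The *counted formulae* $\psi_i$ are regarded as subformulae of the constraint.

For a rational threshold $\rho=g/q$ in lowest terms, let $\mathit{sc}_\rho:=(q-g)\#\mathit{ach}-g\,\#\mathit{fail}$. The judgments of Section 2.2 now become formulae:
$$\mathit{Good}_\rho:=\mathit{instr}\wedge \mathit{sc}_\rho\ge0,\qquad \mathit{Poor}_\rho:=\mathit{instr}\wedge\neg(\mathit{sc}_\rho\ge1),\tag{d4}$$
$$\Delta\succeq_\varphi\Delta':=\mathit{instr}_\Delta\wedge\mathit{instr}_{\Delta'}\wedge\big(\#\mathit{ach}_\Delta\cdot\#\mathit{fail}_{\Delta'}-\#\mathit{ach}_{\Delta'}\cdot\#\mathit{fail}_\Delta\ge0\big).\tag{d5}$$
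The requirement of at least $m$ past witnesses, also considered in [4], is $\#\mathit{ach}+\#\mathit{fail}\ge m$.

**Definition 4 (Linear and tame formulae).** A formula is *linear* if all its constraints are linear. A linear constraint is *simple* if it is a congruence or has no negative coefficient on its left-hand side. A formula is *tame* if there is one linear combination $s_0$ of counting terms such that every constraint in the scope of $\mathsf H$ or $\#$ is either simple or of the form $s_0\ge b$, where $b$ may vary.

Tameness places no restriction on constraints outside $\mathsf H$ and $\#$. For example, the premise of the introduction,
$$\mathit{Good}^{\,\text{cycle}}_{3/4}\wedge\mathsf H(\mathit{instr}^{\,\text{cycle}}\to\mathit{Good}^{\,\text{cycle}}_{3/4})\wedge\mathit{Poor}^{\,\text{bus}}_{1/2},$$
is tame and linear.

Counting along a history is a familiar device. It is used in Counting CTL [11], in logics of accumulated values [6], and in the logic $K_t[\#]$ on words [17], whose counting terms are read as ours are. Bednarczyk and Michaliszyn [3] show that a past-majority operator makes a small fragment of linear temporal logic undecidable. They regain decidability when percentage operators are neither nested nor negated. Yang et al. [16] prove $K_t[\#]$ undecidable through Hilbert's tenth problem.

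Undecidability for unrestricted counting is thus known. Section 5 adds that it already arises from a single ratio with two fixed thresholds, and from unembedded judgments of the form (d5). The works just mentioned concern expressiveness and algorithms, and the recent logic of frequencies of Antonelli et al. [1] leaves a proof system for future work. Our main concern is axiomatisation.

### 3.2 Axioms of $\mathsf{TLAE}^\#$

We write $\#\vec\psi$ for $(\#\psi_1,\dots,\#\psi_r)$, and similarly $\#\blacklozenge\vec\psi$.

**Definition 5 (Axiomatisation).** The calculus $\mathsf{TLAE}^\#$ consists of the schemes and rules of $\mathsf{TLAE}$ over $\mathcal L^\#$, together with:

- C0: $\theta(\#\vec\psi)$, for every valid $\theta$ that is linear or has the form $\vec x=\vec c\to\eta(\vec x)$ with $\vec c\in\mathbb N^r$
- C1: $\blacksquare\bot\to\#\blacklozenge\psi=0$
- C2: $(\psi\to\#\psi=\#\blacklozenge\psi+1)\wedge(\neg\psi\to\#\psi=\#\blacklozenge\psi)$
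- C3: $\theta(\#\vec\psi)\to\Box\,\theta(\#\blacklozenge\vec\psi)$, for every arithmetical $\theta$

The calculus $\mathsf{TLAE}^\#_+$ has C0 for *all* valid $\theta$. In either calculus, $\Gamma\vdash\varphi$ means that $\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.

The use of a scheme of arithmetical truths follows [8]. The axioms of $\mathsf{TLAE}^\#$ form a decidable set: linear validity is decidable [15], and the other instances of C0 are checked by evaluation. The calculus $\mathsf{TLAE}^\#_+$ is not effective.

## 4 Soundness and Completeness of $\mathsf{TLAE}^\#$

**Theorem 1 (Soundness).** *In both calculi, $\Gamma\vdash\varphi$ implies $\Gamma\models\varphi$.*

*Proof.* The schemes and rules of $\mathsf{TLAE}$ are sound whatever sets of moments their schematic letters denote. C0 is immediate. The term $\#\blacklozenge\psi$ has value $0$ at a root. Elsewhere its value is that of $\#\psi$ at the parent. This gives C1–C3. ∎

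### 4.1 Maximal Consistent Sets and Strong Completeness

Fix one of the two calculi, and abbreviate 'maximal consistent set' by MCS. An MCS $\Gamma'$ is a *successor* of an MCS $\Gamma$, and $\Gamma$ a *predecessor* of $\Gamma'$, if $\{\chi:\Box\chi\in\Gamma\}\subseteq\Gamma'$. *Actual successors* are defined likewise with $[\mathsf A]$. We call $\Gamma$ a *root* if $\blacksquare\bot\in\Gamma$.

**Lemma 1.** *If $\vdash\blacksquare\chi\to\chi$, then $\vdash\chi$.*

*Proof.* Contraposition and A12 give $\vdash\neg\chi\to\blacksquare\neg\chi$. By necessitation and A14, $\vdash\neg\chi\to\mathsf H\neg\chi$. By A9, $\mathsf H\bot$ implies $\blacksquare\bot$, hence $\blacksquare\chi$, hence $\chi$. So $\vdash\neg\chi\to\neg\mathsf H\bot$. Together these give $\vdash\neg\chi\to(\neg\mathsf H\bot\wedge\mathsf H\neg\mathsf H\bot)$, whose consequent contradicts A13. ∎

**Lemma 2.** *Let $\Gamma$ be an MCS.*

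1. *If $\Gamma$ is a root, it has no predecessor and contains all formulae $\blacksquare\chi$ and $\mathsf H\chi$. Otherwise it has exactly one predecessor.*
2. *If $\Gamma'$ is a successor of $\Gamma$, then $\blacksquare\chi\in\Gamma'$ iff $\chi\in\Gamma$, and $\mathsf H\chi\in\Gamma'$ iff $\chi,\mathsf H\chi\in\Gamma$.*
3. *$\Box\chi\in\Gamma$ iff all successors contain $\chi$, and $[\mathsf A]\chi\in\Gamma$ iff all actual successors do. There is at most one actual successor, and it is a successor.*
4. *The successors of $\Gamma$ satisfy (F1) and (F2), with membership in place of truth.*

*Proof.* All four boxes are normal, so the usual existence lemma applies [5, Section 4.2]. By A10 and A11, the canonical relation of $\blacksquare$ is the converse of that of $\Box$. By A12, it is a partial function. With A9, this gives (1) and (2). Item (3) follows from the existence lemma, A3, and A4.

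For (F1), choose for each agent an action that she performs in some successor, and apply A5 to action types describing these actions completely. For (F2), $\Diamond\top$ implies $\Diamond\mathfrak e^\alpha\vee\Diamond\neg\mathfrak e^\alpha$, and hence $\Diamond\neg\mathfrak e^\alpha$ by A6. ∎

Given $\vec\psi$, let $\varepsilon(\Gamma)\in\{0,1\}^r$ have $i$-th entry $1$ iff $\psi_i\in\Gamma$.

**Lemma 3.** *Let $\theta$ be an arithmetical formula, linear if the calculus is $\mathsf{TLAE}^\#$.*

1. *If $\Gamma$ is a root, then $\theta(\#\vec\psi)\in\Gamma$ iff $\theta(\varepsilon(\Gamma))$ is true.*
2. *If $\Gamma'$ is a successor of $\Gamma$, then $\theta(\#\vec\psi)\in\Gamma'$ iff $\theta(\#\vec\psi+\varepsilon(\Gamma'))\in\Gamma$.*

*Proof.* (1) By C1 and C2, $\Gamma$ contains $\#\vec\psi=\varepsilon(\Gamma)$. Now apply C0.

(2) Put $\eta(\vec x):=\theta(\vec x+\varepsilon(\Gamma'))$. By C2 and C0, $\theta(\#\vec\psi)\in\Gamma'$ iff $\eta(\#\blacklozenge\vec\psi)\in\Gamma'$. By C3 for $\eta$ and $\neg\eta$, the latter holds iff $\eta(\#\vec\psi)\in\Gamma$. ∎

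Call an MCS *grounded* if its chain of predecessors ends in a root. Equivalently, it contains $\blacksquare^n\bot$ for some $n$.

**Lemma 4.** *The grounded MCSs form a model in which each formula of $\mathcal L^\#$ is true exactly at the sets containing it.*

*Proof.* Successors and predecessors of grounded sets are grounded. Valuing atoms by membership therefore gives a model, by Lemma 2. We argue by induction on formulae. The modal cases follow from Lemma 2, iterating item (2) along the finite history in the case of $\mathsf H$.

For a constraint with counted formulae $\vec\psi$, let $\vec c$ be the sum of the vectors $\varepsilon$ along the history of $\Gamma$. By the induction hypothesis, $\vec c$ is the value of $\#\vec\psi$ at $\Gamma$. By Lemma 3, $\Gamma$ contains $\#\vec\psi=\vec c$. By C0, it contains the constraint iff the constraint is true of $\vec c$. ∎

**Theorem 2 (Strong Completeness).** *For all $\Gamma\cup\{\varphi\}\subseteq\mathcal L^\#$, we have $\Gamma\models\varphi$ iff $\Gamma\vdash\blacksquare^n\bot\to\varphi$ in $\mathsf{TLAE}^\#$ for every $n$.*

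*Proof.* Every moment satisfies some $\blacksquare^n\bot$, so soundness gives the direction from right to left. If derivability fails for some $n$, extend $\Gamma\cup\{\blacksquare^n\bot,\neg\varphi\}$ to an MCS. This set is grounded, and Lemma 4 applies. ∎

Infinitary rules are a standard remedy for non-compactness [9], and $\mathsf{TLAE}$ is already non-compact [4]. Theorem 2 shows that one final application suffices. We now eliminate that application for valid tame linear formulae.

### 4.2 Weak Completeness for Tame Formulae

We describe the attainable counts by a linear formula and derive this description using Lemma 1. This adapts the method of expressing a strongest invariant, familiar from Cook's completeness theorem for Hoare logic [7]. We then assemble a model from MCSs that need not be grounded.

Fix a tame formula $\varphi$, assumed linear if the calculus is $\mathsf{TLAE}^\#$. Its size $|\varphi|$ is measured with numbers in binary and includes the list of all constants. *Exponential* means at most $2^{|\varphi|^{O(1)}}$. We use the following notation.

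- $\mathrm{dp}(\chi)$ is the greatest nesting of $\Box$, $[\mathsf A]$, and $\blacksquare$ in $\chi$, followed into counted formulae. Neither $\mathsf H$ nor $\#$ contributes. Put $d:=\max(1,\mathrm{dp}(\varphi))$.
- $\psi_1,\dots,\psi_r$ are all the formulae counted in $\varphi$.
- $\Sigma$ consists of all constants, the variables of $\varphi$, the subformulae of $\varphi$ of the form $\mathsf H\chi$, and those occurring in the scope of $\mathsf H$ or $\#$. It is closed under subformulae and contains each $\psi_i$.
- $\Theta$ is the set of constraints in $\varphi$, regarded also as arithmetical formulae in $x_1,\dots,x_r$, and $\Theta_0:=\Theta\cap\Sigma$.

**Definition 6 (Pattern and type).** Let $\Theta'\subseteq\Theta$. The *$\Theta'$-pattern* of an MCS $\Gamma$ is a conjunction with one conjunct for each $\theta\in\Theta'$ and $\vec o\in\{0,\dots,2d\}^r$. This conjunct is $\theta(\vec x+\vec o)$ if $\theta(\#\vec\psi+\vec o)\in\Gamma$, and its negation otherwise.

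The *type* $X$ of $\Gamma$ consists of $\Gamma\cap\Sigma$ and the $\Theta_0$-pattern of $\Gamma$, written $\pi_X$. It determines $\varepsilon(\Gamma)$, written $\varepsilon(X)$.

**Definition 7 (Run).** Write $X\to Y$ if some MCS of type $X$ has a successor of type $Y$. A *run* is a sequence $X_0\to\dots\to X_n$ such that $X_0$ is the type of a root and, for every $j$, the vector
$$\vec c_j:=\varepsilon(X_0)+\dots+\varepsilon(X_j)$$
satisfies $\pi_{X_j}$. Let $\mathrm{Reach}(X)$ be the set of vectors $(n+1,\vec c_n)$ obtained from runs ending in $X$.

**Lemma 5 (Grafting).** *Suppose that an MCS containing $\varphi$ is reached from $\Gamma$ in $d$ successor steps. Let $X_0\to\dots\to X_n$ be a run ending in the type of $\Gamma$, such that $\vec c_n$ satisfies the $\Theta$-pattern of $\Gamma$. Then $\varphi$ holds at a moment of depth $n+d$ in some model.*

*Proof.* For $j<n$, choose an MCS $\Gamma_j$ of type $X_j$ with a successor of type $X_{j+1}$. Put $\Gamma_n:=\Gamma$. Let $T_j$ be the tree of finite successor paths starting at $\Gamma_j$. For $v\in T_j$, let $\Lambda(v)$ be its last MCS and $\mathrm{ht}(v)$ its number of steps. The valuation at $v$ and its actual child are read off from $\Lambda(v)$.

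Take the disjoint union of these trees, and make the root of $T_{j+1}$ an additional, non-actual child of the root of $T_j$. Each additional child has the same type as an original child of the same moment. So (F1) and (F2) hold by Lemma 2, and we have a model. Note that $\mathrm{ht}(u)\le\mathrm{ht}(v)$ whenever $u$ is an ancestor of $v$.

*Claim.* Let $\chi$ be a subformula of $\varphi$ with $\mathrm{ht}(v)+\mathrm{dp}(\chi)\le2d$. Suppose that either (a) $\chi\in\Sigma$, or (b) $v\in T_n$ and $\mathrm{ht}(v)\ge\mathrm{dp}(\chi)$. Then $v\models\chi$ iff $\chi\in\Lambda(v)$.

We use induction on $\chi$. Atoms and Boolean connectives are immediate.

*Cases $\Box\chi'$ and $[\mathsf A]\chi'$.* The induction hypothesis applies to $\chi'$ at all original children of $v$, so we can use Lemma 2(3). An additional child occurs only in case (a). It has height $0$, so the hypothesis applies to it too, and its label agrees on $\Sigma$ with that of an original child. It therefore makes no difference.

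*Cases $\blacksquare\chi'\in\Sigma$ and $\mathsf H\chi'$.* For formulae in $\Sigma$, the equivalences of Lemma 2(2) depend only on types, so they hold along every edge of the model. The set $\Gamma_0$ contains all $\blacksquare$- and $\mathsf H$-formulae of $\Sigma$, because it has the type of a root. Hence $\blacksquare\chi'\in\Lambda(v)$ iff the label of the parent, if any, contains $\chi'$. Likewise, $\mathsf H\chi'\in\Lambda(v)$ iff the labels of all proper ancestors contain $\chi'$. The hypothesis applies to $\chi'$ at these ancestors by (a).

*Case $\blacksquare\chi'\notin\Sigma$.* Here (b) holds, so $\mathrm{ht}(v)\ge1$. The parent of $v$ lies in $T_n$ and satisfies (b) for $\chi'$. Apply Lemma 2(2).

*Case of a constraint $\theta$.* Let $v\in T_j$. Let $\vec o$ be the sum of the vectors $\varepsilon$ along the path $v$, omitting its first member $\Gamma_j$. Then $\vec o\in\{0,\dots,2d\}^r$. The formulae counted in $\theta$ belong to $\Sigma$, and the hypothesis applies to them throughout the history of $v$. Thus $v\models\theta$ iff $\theta(\vec c_j+\vec o)$ is true.

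The latter holds iff $\theta(\#\vec\psi+\vec o)\in\Gamma_j$. In case (a), this is because $\vec c_j$ satisfies $\pi_{X_j}$. In case (b), it is because $\vec c_n$ satisfies the $\Theta$-pattern of $\Gamma$. Finally, by repeated use of Lemma 3(2), $\theta(\#\vec\psi+\vec o)\in\Gamma_j$ iff $\theta(\#\vec\psi)\in\Lambda(v)$.

This proves the claim. Apply it to $\varphi$ at a moment of height $d$ in $T_n$ whose label contains $\varphi$. ∎

The *Parikh image* of a language is the set of vectors counting the letters of its words. We use the following result of Atig et al. [2, Theorem 22 of the arXiv version]. For a one-counter automaton with $N$ states over $k$ letters, there is a nondeterministic finite automaton with $O(kN^{O(\log N)})$ states and the same Parikh image. Silent moves and zero tests are allowed, and the counter changes by at most one in each move.

Let $B$ be the least positive integer exceeding all moduli in $\varphi$ and all numbers $|b|+2d\|s\|$, for linear constraints $s\ge b$ in $\Theta$. Here $\|s\|$ is the sum of the absolute values of the coefficients. Thus $B$ is exponential.

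The *digest* of $\vec c\in\mathbb N^r$ for a linear constraint $s\ge b$ is $s(\vec c)$ truncated to the interval $[-B,B]$. For a linear constraint $s\equiv_k b$, it is $s(\vec c)\bmod k$. By the choice of $B$, the digest for $\theta$ determines the truth of $\theta(\vec c+\vec o)$ for all $\vec o\in\{0,\dots,2d\}^r$.

**Lemma 6.** *Each $\mathrm{Reach}(X)$ is a finite union of sets $\{\vec b+\sum_{\vec p\in P}\lambda_{\vec p}\,\vec p:\lambda_{\vec p}\in\mathbb N\}$, where $\vec b$ and the members of $P$ are vectors of natural numbers with exponential entries.*

*Proof.* By C0, each $\pi_Y$ is satisfied by some vector. It is determined by the digests of that vector, so the number of types is exponential.

We build a one-counter automaton over the letters $0,\dots,r$ that guesses a run. Its control stores the current type, the digests of the current vector $\vec c$ for the simple constraints in $\Theta_0$, and the sign of $s_0(\vec c)$. Its counter stores $|s_0(\vec c)|$. If all constraints in $\Theta_0$ are simple, take $s_0=0$.

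Initially $\vec c=\vec0$. The automaton first enters the type of a root and afterwards follows $\to$. On entering a type $Y$, it does the following.

1. It reads the letter $0$ and each letter $i$ with $\varepsilon(Y)_i=1$.
2. It updates the stored digests. This is possible in the control, since they are residues or truncated values of non-decreasing sums.
3. It adds $s_0(\varepsilon(Y))$ to the signed counter, in at most $B$ unit steps.
4. It finds the digest for $s_0$ by decrementing the counter at most $B$ times and then restoring it.
5. It checks $\pi_Y$. By tameness, it now knows the digests for all of $\Theta_0$.

It may accept after entering $X$. Its Parikh image is $\mathrm{Reach}(X)$, and it has exponentially many states. By the cited result, a finite automaton with $M$ states has the same Parikh image, where $M$ is again exponential.

In an accepting path of the finite automaton, mark the first visit to each state. As long as there are $M+1$ consecutive unmarked positions, delete a simple cycle among them. What remains is an accepting path with at most $M(M+1)$ positions that visits the same states. Each deleted cycle can therefore be inserted into it any number of times. Let $\vec b$ count the letters of the remaining path, and let $P$ consist of the letter counts of the deleted cycles. The resulting set lies in $\mathrm{Reach}(X)$ and contains the vector of the original path. Only finitely many such sets arise. ∎

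Every set definable in $(\mathbb N,+)$ is defined by a linear arithmetical formula, by Presburger's quantifier elimination [15]. By Lemma 6, we may thus choose a linear $\theta_X(\vec x)$ that is true exactly of the final vectors $\vec c_n$ of runs ending in $X$.

**Lemma 7 (Invariant).** *Every MCS of type $X$ contains $\theta_X(\#\vec\psi)$.*

*Proof.* Let $\widehat X$ be the conjunction of $\pi_X(\#\vec\psi)$, the members of $\Sigma$ in $X$, and the negations of the other members of $\Sigma$. An MCS contains $\widehat X$ iff it has type $X$. It therefore suffices to derive
$$I:=\bigvee_X\big(\widehat X\wedge\theta_X(\#\vec\psi)\big).$$
By Lemma 1 and Lindenbaum's lemma, it is enough to show that every MCS $\Gamma'$ containing $\blacksquare I$ contains $I$. Let $Y$ be the type of $\Gamma'$, and put $\varepsilon:=\varepsilon(Y)$.

Suppose that $\Gamma'$ is a root. By Lemma 3(1), $\pi_Y(\varepsilon)$ is true, so $Y$ alone is a run. Hence $\theta_Y(\varepsilon)$ is true, and $\theta_Y(\#\vec\psi)\in\Gamma'$ by Lemma 3(1) again.

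Otherwise $\Gamma'$ has a predecessor $\Gamma$, of type $X$ say, and $I\in\Gamma$. So $\Gamma$ contains $\theta_X(\#\vec\psi)$. By Lemma 3(2), it also contains $\pi_Y(\#\vec\psi+\varepsilon)$. Since $X\to Y$, Definition 7 makes the linear formula
$$\theta_X(\vec x)\wedge\pi_Y(\vec x+\varepsilon)\to\theta_Y(\vec x+\varepsilon)$$
valid. By C0, $\theta_Y(\#\vec\psi+\varepsilon)\in\Gamma$. By Lemma 3(2), $\theta_Y(\#\vec\psi)\in\Gamma'$. ∎

**Theorem 3 (Weak Completeness).**

1. *Every valid tame linear formula is a theorem of $\mathsf{TLAE}^\#$.*
2. *Every valid tame formula is a theorem of $\mathsf{TLAE}^\#_+$.*

*Proof.* Both classes are closed under negation, so it suffices to show that the fixed formula $\varphi$ is satisfiable if it is consistent. Let $\Gamma'$ be an MCS containing it. If $\Gamma'$ has no $d$-th predecessor, then it is grounded, and $\varphi$ holds at a depth below $d$ by Lemma 4.

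Otherwise, let $\Gamma$ be the $d$-th predecessor, with type $X$ and $\Theta$-pattern $\pi$. By Lemma 7, $\Gamma$ contains $(\theta_X\wedge\pi)(\#\vec\psi)$. Some vector of natural numbers satisfies $\theta_X\wedge\pi$, since otherwise the negation of this member of $\Gamma$ would be an instance of C0. That vector is the final vector of a run ending in $X$, and Lemma 5 applies. ∎

**Remark 1.** For $\varphi\in\mathcal L_{\mathsf{TLAE}}$ we have $r=0$, the patterns are empty, and each $\theta_X$ is $\top$ or $\bot$. The argument then works with the MCSs of $\mathsf{TLAE}$ itself and proves the weak completeness theorem of [4].

The proof in the arXiv version of [4] asserts, in its Lemma 4, that the finite structure of atomic sets is a $\mathsf{TLAE}$-model. This fails for the closure of $\{p\}$. Take two chains of two moments that differ only in the value of $p$ at the root. Their upper moments determine the same atomic set, while their roots determine different ones. By soundness, that atomic set has two predecessors, contrary to p(A12). Lemma 5 supplies the missing passage to a tree.

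### 4.3 Finite Models and Complexity

We use Papadimitriou's bound [14]. Consider $m$ linear equations in $n$ unknowns, with integer coefficients and right-hand sides of absolute value at most $a$. If they have a solution in $\mathbb N$, they have one with all entries at most $n(ma)^{2m+1}$.

**Lemma 8.** *A satisfiable tame linear formula is satisfiable at a moment of exponential depth.*

*Proof.* The formula is consistent, so we can follow the proof of Theorem 3. Only its second case needs attention. There we obtained $(n+1,\vec c)\in\mathrm{Reach}(X)$ with $\vec c$ satisfying $\pi$. Choose a set from Lemma 6 containing this vector.

Every $\vec x$ with the same digests as $\vec c$ satisfies $\pi$. Having the same digest for a given constraint is one condition of the form $s(\vec x)=e$, $s(\vec x)\ge B$, $s(\vec x)\le-B$, or $s(\vec x)\equiv_k e$, with $|e|<B$. On the chosen set, this is one linear equation in the $\lambda_{\vec p}$ and at most two further natural unknowns.

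We obtain a solvable system of at most $|\varphi|$ equations, with exponentially many unknowns and exponential coefficients. By the cited bound, it has an exponential solution. This gives a run of exponential length to which Lemma 5 applies. ∎

**Lemma 9.** *Let $\varphi\in\mathcal L^\#$ and $n\in\mathbb N$. If $\varphi$ is satisfiable at depth $n$, it is so in a finite model. Satisfiability at depth $n$ is decidable. For linear $\varphi$, it is decidable in space polynomial in $|\varphi|+\log(n+1)$.*

*Proof.* Define $d$ as before. Let $S_k$ consist of the constants and the subformulae $\chi$ of $\varphi$ with $\mathrm{dp}(\chi)\le k$. A *$k$-state* is a pair $(X,c)$, where $X\subseteq S_k$ and $c$ assigns a natural number to each counted formula in $S_k$. We require that $X$ respect the Boolean connectives and contain exactly those constraints of $S_k$ that are true under $c$.

Write $[\psi\in X]$ for $1$ or $0$ according as $\psi\in X$ or not. A state is *initial* if it contains all $\blacksquare$- and $\mathsf H$-formulae of $S_k$ and $c(\psi)=[\psi\in X]$ for each counted $\psi\in S_k$.

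For $k\ge1$ and $l\in\{k-1,k\}$, an $l$-state $(Y,c')$ *follows* a $k$-state $(X,c)$ if:

- for $\blacksquare\chi\in S_l$, we have $\blacksquare\chi\in Y$ iff $\chi\in X$;
- for $\mathsf H\chi\in S_l$, we have $\mathsf H\chi\in Y$ iff $\chi,\mathsf H\chi\in X$;
- $c'(\psi)=c(\psi)+[\psi\in Y]$ for each counted $\psi\in S_l$;
- $\chi\in Y$ whenever $\Box\chi\in X$.

Every $0$-state is *viable*. For $k\ge1$, a $k$-state $(X,c)$ is *viable* if it has a *support*. This is a set $U$ of viable $(k-1)$-states following it, with at most one member marked, such that:

- (i) for each $\Box\chi\in S_k\setminus X$, some member omits $\chi$;
- (ii) for $[\mathsf A]\chi\in S_k$, we have $[\mathsf A]\chi\in X$ iff every marked member contains $\chi$;
- (iii) $U$ satisfies (F2);
- (iv) $U$ satisfies (F1).

Supports are finite, since $Y$ determines $c'$. A *certificate* is a sequence $z_0,\dots,z_n$ of viable $d$-states such that $z_0$ is initial and $z_n$ contains $\varphi$. In addition, each $z_{j+1}$ must follow $z_j$, and its restriction to $S_{d-1}$ must belong to some support of $z_j$.

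*From models to certificates.* Each moment of a model determines a $k$-state. By induction on $k$, this state is viable: the states of its children form a support, with that of the actual child marked. Hence the history of a moment of depth $n$ satisfying $\varphi$ yields a certificate.

*From certificates to finite models.* Give each $z_j$ the members of a support as children, choosing for $j<n$ a support that contains the restriction of $z_{j+1}$. Expand these children recursively by supports, down to $0$-states. Marked members become actual children. Add $z_{j+1}$ as a further, non-actual child of $z_j$. It agrees on the constants with an existing child, so the result is a finite model.

A moment carrying a $k$-state $(X,c)$ satisfies $\chi\in S_k$ iff $\chi\in X$. This follows by induction on $\chi$. For $\Box$ and $[\mathsf A]$, use (i), (ii), and the last clause of 'follows'. For $\blacksquare$, $\mathsf H$, and constraints, use initiality and the other three clauses along the history, noting that all ancestors carry states of level at least $k$. Thus $\varphi$ holds at depth $n$.

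*Finding certificates.* All relevant counts are at most $n+d+1$. So only finitely many states need be considered, and the existence of a certificate is decidable. For linear $\varphi$, a state can be stored and checked within the stated space bound. A support may be too large to store, so we test for one as follows.

Enumerate the sets $U_0$ of at most $2|\varphi|+2$ viable followers that satisfy (i)–(iii) and contain the prescribed member, if there is one. For each profile in the product of the projections of $U_0$, in turn, check that some viable follower has that profile.

If the test succeeds, adding these followers, unmarked, to $U_0$ gives a support. Conversely, every support contains a suitable $U_0$: keep the marked member, the prescribed member, and witnesses for (i) and (iii).

Viability is tested by recursion of depth at most $d$, using polynomial space at each level. Finally, guess the certificate one state at a time and apply Savitch's theorem that NPSPACE equals PSPACE. ∎

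**Theorem 4 (Finite Models and Complexity).**

1. *The language $\mathcal L^\#$ has the finite model property, and its validity problem is in $\Pi^0_1$.*
2. *Validity is PSPACE-complete for tame linear formulae, and already for $\mathcal L_{\mathsf{TLAE}}$.*

*Proof.* Item (1) follows from Lemma 9. The upper bound in (2) follows from Lemmas 8 and 9.

For the lower bound, validity in the modal logic $\mathsf K$ is PSPACE-hard [10], and $\mathsf K$ is determined by rooted trees. Every rooted tree becomes a model when all constants are false and no child is actual. So a formula built from variables, Boolean connectives, and $\Box$ is valid here iff it is valid in $\mathsf K$. ∎

## 5 Formal Limits of Comparative Instrumentality

We now show that Theorem 3(1) needs both tameness and linearity, whatever effective calculus is used. The arguments use one agent $\alpha$ and one atomic action $\delta$, with constant $\mathfrak d$.

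A *protocol* is a finite directed graph with an initial node $\mathrm{in}$, a final node $\mathrm{fin}$, and a formula $\lambda(v)$ labelling each node $v$. Take fresh variables $z_v$, and let $\mathit{one}$ say that exactly one of them holds. With $\mathsf H^+\chi:=\chi\wedge\mathsf H\chi$, define
$$\mathit{walk}:=z_{\mathrm{fin}}\wedge\mathsf H^+\Big(\mathit{one}\wedge(\blacksquare\bot\to z_{\mathrm{in}})\wedge\bigwedge_v\Big(z_v\to\lambda(v)\wedge\blacksquare\bigvee_{u\to v}z_u\Big)\Big).\tag{d6}$$
If $\mathit{walk}$ holds at $w$, then the history of $w$ satisfies, in order, the labels of a walk from $\mathrm{in}$ to $\mathrm{fin}$. Conversely, if the history does so, the $z_v$ can be valued so that $\mathit{walk}$ holds at $w$.

### 5.1 Thresholds for Good and Poor Instruments

The account in [4] leaves room for instruments that are neither good nor poor. This choice decides whether the logic can be axiomatised.

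Fix a variable $p$. Let $\mathcal L(\rho,\sigma)$ be $\mathcal L_{\mathsf{TLAE}}$ with two further atomic formulae, $\mathit{Poor}_\rho$ and $\mathit{Good}_\sigma$, both concerning $\delta$, $\alpha$, and $p$.

**Theorem 5 (Threshold Dichotomy).** *Let $0<\rho\le\sigma<1$ be rational.*

1. *If $\rho=\sigma$, then $\mathsf{TLAE}^\#$ proves every valid formula of $\mathcal L(\rho,\sigma)$, and validity is PSPACE-complete.*
2. *If $\rho<\sigma$, then validity for $\mathcal L(\rho,\sigma)$ is $\Pi^0_1$-complete, and hence not recursively enumerable.*

*Proof.* If $\rho=\sigma$, all formulae are linear and tame, with $s_0=\mathit{sc}_\rho$. So (1) follows from Theorems 3 and 4. The upper bound in (2) is Theorem 4(1).

For the lower bound, consider two-counter machines with increments, decrements of a positive counter, and tests for zero. Reachability of a final state from an initial state with empty counters is $\Sigma^0_1$-complete [13]. We reduce this problem to satisfiability.

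*Coordinates.* Write $\rho=g/q$ and $\sigma=h/q$ with integers $0<g<h<q$. After $a$ achievements and $f$ failures, put
$$x:=\frac{(q-g)a-gf}{q(h-g)},\qquad y:=\frac{hf-(q-h)a}{q(h-g)}.$$
Where $\mathit{instr}$ holds, $\mathit{Poor}_\rho$ says $x\le0$ and $\mathit{Good}_\sigma$ says $y\le0$.

The protocol has *achievement nodes* labelled $\mathit{ach}$, *failure nodes* labelled $\mathit{fail}$, and *neutral nodes* labelled $\neg\mathit{ach}\wedge\neg\mathit{fail}$. A *check* is a neutral node whose label also contains $\mathit{instr}$ and one of $\mathit{Poor}_\rho$, $\mathit{Good}_\sigma$, or their negations. It thus tests one of $x\le0$, $y\le0$, $x>0$, $y>0$.

A *block* $(u,v)$ is a path of $hu+gv$ achievement nodes followed by $(q-h)u+(q-g)v$ failure nodes. Substitution shows that it adds $(u,v)$ to $(x,y)$. Both numbers of nodes are positive for $(1,0)$, and for $(-1,k)$ and $(k,-1)$ whenever $k\ge q$. We use only these blocks.

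*Encoding.* Every achievement or failure increases $x+y$, so $x$ and $y$ cannot serve directly as the counters. We adapt Minsky's prime coding, letting an extra factor absorb the growth. The counter values $(i,j)$ are represented by $(x,y)=(N,0)$, where $N=2^i3^jm$ for any positive $m$ coprime to $6$.

Fix $K\ge3q$ coprime to $6$. A *step of weight $k$* is a check $x>0$ followed by the block $(-1,k)$. Let $e\in\{2,3\}$ be the prime of the counter addressed by an instruction. The instruction is simulated in two phases. The first is:

- for an increment, any number of steps of weight $eK$;
- for a decrement, any number of rounds, each consisting of $e-1$ steps of weight $q$ and one step of weight $K-(e-1)q$;
- for a zero test, a number of steps of weight $K$ that is not divisible by $e$.

Each option is described by a finite graph and is followed by a check $x\le0$. Starting from $(N,0)$, the checks force exactly $N$ steps. So the increment can always be completed, the decrement can be completed iff $e\mid N$, and the zero test iff $e\nmid N$. The result is $(0,N')$, where $N'$ is $eKN$, $KN/e$, or $KN$, respectively.

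The second phase repeats a check $y>0$ followed by the block $(K,-1)$, and ends with a check $y\le0$. It leads from $(0,N')$ to $(KN',0)$. As $K$ is coprime to $6$, this represents the correct new counter values.

The whole protocol starts with a neutral node and the block $(1,0)$, which leads to the node of the initial state. It has a neutral node for each state of the machine, and these are connected by the graphs for the instructions. Its final node is that of the final state.

*Correctness.* If $\mathit{walk}$ is satisfiable, the preceding analysis shows that the machine reaches its final state.

Conversely, a computation reaching that state gives a walk on which all the numerical tests succeed. Take a chain with one moment for each position of the walk, with $\mathfrak e^\alpha$ and all unused constants false. Make $\mathfrak d$ true exactly at achievement and failure nodes, and $p$ true exactly at achievement nodes. This is a model.

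Away from the root, $\mathit{ach}$ is equivalent to $\mathfrak d\wedge p$ in this model, and $\mathit{fail}$ to $\mathfrak d\wedge\neg p$. Moreover, $\mathit{instr}$ holds from the first achievement onwards. So all labels hold, and $\mathit{walk}$ is satisfiable. ∎

It follows that tame linear formulae are strictly more expressive than $\mathcal L_{\mathsf{TLAE}}$. Each of $\mathit{Poor}_{1/3}$ and $\mathit{Good}_{2/3}$ is tame and linear. If both were definable in $\mathcal L_{\mathsf{TLAE}}$, then validity for $\mathcal L(1/3,2/3)$ would be decidable.

### 5.2 Judgments of Betterness

**Theorem 6.** *Validity is $\Pi^0_1$-complete for Boolean combinations of formulae of $\mathcal L_{\mathsf{TLAE}}$ and judgments $\delta\succeq_p\overline\delta$ and $\overline\delta\succeq_p\delta$, where $p$ ranges over variables.*

*Proof.* The upper bound is Theorem 4(1). By Matiyasevich's theorem [12], solvability in positive integers is $\Sigma^0_1$-complete for systems of equations of the forms $x=1$, $x+y=z$, and $xy=z$. Replace each unknown by a natural unknown plus one, and insert factors $1$ where needed. The system becomes
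$$\ell_{j1}\ell_{j2}=\ell_{j3}\ell_{j4}\qquad(1\le j\le J),$$
where each $\ell_{ji}$ is an affine form with coefficients in $\mathbb N$ and a positive constant term.

Take distinct variables $p_1,\dots,p_J$, and define the *events*
$$E_{j1}:=\mathit{ach}_{\delta,p_j},\quad E_{j2}:=\mathit{fail}_{\overline\delta,p_j},\quad E_{j3}:=\mathit{ach}_{\overline\delta,p_j},\quad E_{j4}:=\mathit{fail}_{\delta,p_j}.$$
An *$E$-node* is labelled by the statement that $E$ holds and no other event does. A *neutral node* is labelled by the statement that no event holds.

The protocol has a neutral initial node and a neutral final node. They are joined by a path containing, for each $E_{ji}$, as many $E_{ji}$-nodes as the constant term of $\ell_{ji}$. For each unknown, add a cycle through the final node containing, for each $E_{ji}$, as many $E_{ji}$-nodes as the coefficient of that unknown in $\ell_{ji}$.

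At the end of a walk, $\#E_{ji}$ is the value of $\ell_{ji}$ when each unknown is set to the number of traversals of its cycle. By (d5), if
$$\mathit{walk}\wedge\bigwedge_j\big(\delta\succeq_{p_j}\overline\delta\ \wedge\ \overline\delta\succeq_{p_j}\delta\big)$$
is satisfiable, then the system has a solution.

Conversely, take the walk given by a solution, and a chain with one moment for each of its positions. Give every non-root moment of the chain one sibling, a leaf with the same profile. Make all expectation constants false. Then (F1) and (F2) hold.

At an $E$-node, let the agent perform the action, $\delta$ or $\overline\delta$, that $E$ concerns. At neutral nodes, choose either. Value each $p_j$ at a non-root moment of the chain and at its sibling as follows:

- if the node requires an achievement for $p_j$, make $p_j$ true at both;
- if it requires a failure for $p_j$, make $p_j$ false at both;
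- otherwise, make $p_j$ true at the moment and false at its sibling.

By (d1) and (d2), these cases produce, for $p_j$, just the required achievement, just the required failure, and no event, respectively. No event holds at the root. So all labels are satisfied.

At the last moment, all the formulae $\mathit{instr}$ hold, since the constant terms are positive and $\mathfrak e^\alpha$ is false everywhere. The equations then give the required comparisons. ∎

The formulae in Theorem 6 are tame. So the non-effective arithmetical axioms in Theorem 3(2) cannot be replaced by any recursively enumerable set of valid axioms.

## 6 Closing Remarks

The value judgments of [4] differ considerably in their logical behaviour. Verdicts of goodness and poorness under the Boolean and one-step operators admit a complete finitary calculus. So does the entire past record of one success ratio against one threshold, and neither raises the complexity above that of $\mathsf{TLAE}$. Keeping the record against two distinct thresholds, or comparing success ratios with each other, excludes every effective complete calculus. Both extensions remain covered by Theorem 2.

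We do not claim that the tame linear formulae form a maximal axiomatisable class. In particular, the proof of Theorem 6 uses an unbounded number of comparisons, and we leave open what happens when their number is small. Another direction is to combine counting with the deontic extensions suggested in [4], so that an obligation may require the use of a good instrument.
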